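\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{conjecture}[definition]{Conjecture}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\newcommand{\Renyi}{R\'enyi }

\title{Extremal properties of the Hockey-Stick and sandwiched divergences\\ among polynomial R\'enyi divergences of odd order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
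A recent trace representation of Beigi, Hirche and Tomamichel shows that, at integer order $k$, the Hockey-Stick \Renyi quasi-divergence is a polynomial in its first argument. So is the sandwiched one. We ask where these two lie among all quantum extensions that are homogeneous polynomials in the first argument, additive under direct sums and monotone under channels. For $k=2$ this is Petz's class of monotone metrics, in which neither is the smallest or the largest. For every odd $k\geq3$ we prove that the sandwiched divergence is the largest member of the class, and that the Hockey-Stick divergence is the smallest whenever the first state is pure. Moreover, a member that agrees with the Hockey-Stick divergence on one non-commuting pair of this kind agrees with it everywhere. The lower bound for pure states also holds for even $k\geq6$, while the upper bound fails for every even $k$. The lower bound remains open for $k=4$ and for general mixed states. Finally, for real orders $\alpha>2$ we determine which positive continuous functions, subject to a power bound, can replace the resolvent in the trace representation without destroying data processing: exactly the operator decreasing ones. This yields a family of monotone divergences that connects the Hockey-Stick divergence to the sandwiched one.
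\end{abstract}

\tableofcontents

\section{Introduction}

A classical divergence usually has many quantum extensions, and one would like to know what distinguishes those that appear in applications. We are concerned with two extensions of the \Renyi divergence of order $\alpha>1$. The first is built from Hockey-Stick divergences~\cite{Frenkel,HT} and the second is the sandwiched divergence~\cite{MDSFT,WWY}. They are obtained by applying $\frac1{\alpha-1}\log$ to
\begin{align}
Q_\alpha(\rho\|\sigma)=\alpha(\alpha-1)\int_0^\infty\gamma^{\alpha-2}\tr(\rho-\gamma\sigma)_+\,\d\gamma,
\qquad
\widetilde Q_\alpha(\rho\|\sigma)=\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .\label{eq:defs}
\end{align}
We work with these quantities directly and also call them divergences. For integer $\alpha\geq2$, Beigi, Hirche and Tomamichel~\cite[Theorem 3.2 and Proposition 3.10]{BHT} found the trace representation
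\begin{align}
Q_\alpha(\rho\|\sigma)=(\alpha-1)\int_0^\infty\tr\big(\rho(\sigma+s)^{-1}\big)^\alpha\,\d s\label{eq:trace}
\end{align}
and deduced that $Q_\alpha\leq\widetilde Q_\alpha$. Liu, Hirche and Cheng~\cite[Theorem 4.4 and Proposition 4.5]{LHC} extended both statements to all $\alpha>1$. See~\cite{HMT} for later developments.

Equation~\eqref{eq:trace} has a consequence that cannot be seen in the definition: at integer order $k$, the function $\rho\mapsto Q_k(\rho\|\sigma)$ is a \emph{polynomial}. The same is obviously true of $\widetilde Q_k$. Let $\cP_k$ be the class of all quantum extensions of $\sum_ip_i^kq_i^{1-k}$ that are homogeneous polynomials in $\rho$, are additive under direct sums and satisfy data processing. What does $\cP_k$ look like, and where in it are $Q_k$ and $\widetilde Q_k$?

For $k=2$ the answer is Petz's classification of monotone metrics~\cite{Petz}. The smallest member is the Bures form and the largest is $\tr\rho^2\sigma^{-1}$. Both $Q_2$, which is the Kubo--Mori form, and $\widetilde Q_2$ lie strictly in between. Our main result (Theorem~\ref{thm:odd}) is that odd orders behave differently. For odd $k\geq3$ and every $\sQ\in\cP_k$,
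\begin{align}
\sQ(\rho\|\sigma)&\leq\widetilde Q_k(\rho\|\sigma)\qquad\text{for all }\rho,\label{eq:upper}\\
\sQ(\rho\|\sigma)&\geq Q_k(\rho\|\sigma)\qquad\text{for all pure }\rho.\label{eq:lower}
\end{align}
Moreover, equality in~\eqref{eq:lower} for a single non-commuting pair forces $\sQ=Q_k$ on all pairs, pure or mixed, in every dimension. This characterizes the Hockey-Stick divergence of odd order without any reference to hypothesis testing. Parity matters here: \eqref{eq:upper} fails for every even $k$, whereas \eqref{eq:lower} remains true for even $k\geq6$. We do not know whether~\eqref{eq:lower} holds for $k=4$. Nor do we know whether it extends to all mixed states, although we show this for qubits when $k=3$.

Our second result concerns the most direct way of producing further divergences, which is to replace the resolvent in~\eqref{eq:trace} by another function. For real $\alpha>1$ and a positive continuous function $w$ obeying the power bound~\eqref{eq:admissible}, consider
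\begin{align}
Q^w_\alpha(\rho\|\sigma)=\frac1N\int_0^\infty\tr\big(\rho\,w(t\sigma)\big)^\alpha\,t^{\alpha-2}\,\d t,\qquad N=\int_0^\infty w(t)^\alpha t^{\alpha-2}\,\d t.\label{eq:Qw}
\end{align}
We prove in Theorems~\ref{thm:sufficient} and~\ref{thm:necessary} that for $\alpha>2$,
\begin{align}
Q_\alpha^w\text{ satisfies data processing}\quad\Longleftrightarrow\quad w\text{ is operator decreasing}.
\end{align}
The implication from left to right is false at $\alpha=2$. The other one holds for all $\alpha>1$, and for operator decreasing $w$ we obtain $Q_\alpha\leq Q^w_\alpha\leq\widetilde Q_\alpha$ on all pairs. The functions $w(x)=(1+x)^{-r}$ with $1-\frac1\alpha<r\leq1$ give a path of monotone divergences that starts at $Q_\alpha$ and converges to $\widetilde Q_\alpha$.

Earlier characterizations rest on other axioms. Among the monotone extensions whose logarithm is additive under tensor products, the sandwiched divergence is the \emph{smallest}~\cite{Tomamichel}, in contrast to~\eqref{eq:upper}. Roy~\cite{Roy} has recently described all of these additive extensions, but $Q_k$ is not one of them. Gour~\cite{Gour} determines quantum divergences from their classical values by asking for monotonicity with respect to Hockey-Stick curves. Operator monotone functions enter a different construction of \Renyi divergences in~\cite{FLO}. We are not aware of earlier work on $\cP_k$ for $k\geq3$.

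Section~\ref{sec:prelim} defines $\cP_k$ and collects tools. In Section~\ref{sec:RP} we show that data processing implies reflection positivity on a cycle of length $k$, and explore what this means when the cycle is odd. Section~\ref{sec:main} contains the inequalities for $\cP_k$, and Section~\ref{sec:w} treats the divergences~\eqref{eq:Qw}.

\section{Definitions and preliminary results}\label{sec:prelim}

\subsection{Notation and standard tools}

All Hilbert spaces are finite dimensional. A \emph{pair} consists of operators $\rho\geq0$ and $\sigma>0$ of arbitrary trace, and $P_a$ is the projection onto the eigenspace of $\sigma$ with eigenvalue $a$. By homogeneity, \eqref{eq:trace} holds for all pairs. For $A,B\geq0$ we write $\tr(AB)^\alpha$ for $\tr(B^{1/2}AB^{1/2})^\alpha$. The Araki--Lieb--Thirring inequality~\cite{LT,Araki} states that
\begin{align}
\tr(AB)^\alpha\leq\tr A^\alpha B^\alpha\qquad(\alpha\geq1).\label{eq:ALT}
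\end{align}
A kernel is called \emph{positive} if all its finite principal submatrices are positive semidefinite.

We write $C(Y)$ for the real continuous functions on a compact metric space $Y$. For $a>0$ define $\phi_a\in C([0,\infty])$ by
\begin{align}
\phi_a(x)=\frac{1+x}{a+x},\qquad\phi_a(\infty)=1.
\end{align}
These functions are linearly independent. Their real span $\cR$ contains $\phi_1=1$ and all products $\phi_a\phi_b$ with $a\neq b$, so it is dense in $C([0,\infty])$ by the Stone--Weierstrass theorem. Feynman's parameter formula gives
\begin{align}
\phi_{a_1}\cdots\phi_{a_k}=\mathbb E\,\phi^k_{\omega_1a_1+\dots+\omega_ka_k},\label{eq:Feynman}
\end{align}
where $\omega$ is uniformly distributed on the probability simplex.

A function $g:(0,\infty)\to[0,\infty)$ is \emph{operator decreasing} if $0<A\leq B$ implies $g(A)\geq g(B)$. By L\"owner's theorem (see~\cite{SSV}), this holds if and only if
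\begin{align}
g(a)=\int_{[0,\infty]}\phi_a(x)\,\d\nu(x)\label{eq:Loewner}
\end{align}
for a finite positive measure $\nu$.

\subsection{Polynomial divergences}\label{sec:poly}

\begin{definition}
For an integer $k\geq2$, the class $\cP_k$ consists of the real functions $\sQ$, defined on pairs in all dimensions, such that:
\begin{enumerate}
\item[(i)] $\sQ(\Phi(\rho)\|\Phi(\sigma))\leq\sQ(\rho\|\sigma)$ for every quantum channel $\Phi$ with $\Phi(\sigma)>0$;
\item[(ii)] $\sQ(\rho_1\oplus\rho_2\|\sigma_1\oplus\sigma_2)=\sQ(\rho_1\|\sigma_1)+\sQ(\rho_2\|\sigma_2)$;
\item[(iii)] $\sQ(p\|q)=p^kq^{1-k}$ in dimension one;
\item[(iv)] for each $\sigma$, the function $\sQ(\cdot\|\sigma)$ is a homogeneous polynomial of degree $k$.
\end{enumerate}
\end{definition}

The class is convex. It contains $Q_k$, $\widetilde Q_k$ and the function $Q_k(\rho\otimes\rho'\|\sigma\otimes\sigma')/Q_k(\rho'\|\sigma')$ for every fixed pair with $\rho'\neq0$.

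Every $\sQ\in\cP_k$ is unitarily invariant, and taking $\Phi=\tr$ shows that $\sQ\geq0$. By (i) and (ii),
\begin{align}
\sQ(\rho_1+\rho_2\|\sigma_1+\sigma_2)\leq\sQ(\rho_1\|\sigma_1)+\sQ(\rho_2\|\sigma_2).\label{eq:subadd}
\end{align}
Choosing $\rho_2=0$ gives
\begin{align}
\sQ(\rho\|\sigma')\leq\sQ(\rho\|\sigma)\qquad\text{whenever }\sigma'-\sigma>0.\label{eq:mono}
\end{align}
The pair $(\rho,\sigma)$ and the direct sum of $n$ copies of $(\rho/n,\sigma/n)$ can be converted into each other by channels. With (iv), this gives $\sQ(\rho\|t\sigma)=t^{1-k}\sQ(\rho\|\sigma)$ for rational $t>0$, and then for all $t>0$ by~\eqref{eq:mono}. Hence~\eqref{eq:subadd} makes $\sQ$ jointly convex, and in particular continuous in $\sigma$.

The next lemma introduces the analogue of the Morozova--Chentsov function of a metric.

\begin{lemma}\label{lem:kernel}
For $\sQ\in\cP_k$ there is a unique cyclically invariant function $c:(0,\infty)^k\to\CC$ with
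\begin{align}
\sQ(\rho\|\sigma)=\sum_{a_1,\dots,a_k}c(a_1,\dots,a_k)\tr[P_{a_1}\rho\cdots P_{a_k}\rho].\label{eq:kernel}
\end{align}
It is continuous, $c(a,\dots,a)=a^{1-k}$, and $\overline{c(a_1,\dots,a_k)}=c(a_k,\dots,a_1)$.
\end{lemma}
\begin{proof}
Fix a finite set $F\subset(0,\infty)$ and $n\geq k$. Let $\sigma_n$ have spectrum $F$, each eigenvalue with multiplicity $n$. The polynomial $\sQ(\cdot\|\sigma_n\otimes I_k)$ is invariant under the unitaries that commute with $\sigma_n\otimes I_k$. The algebra of such invariants is generated by the traces $\tr[P_{a_1}\rho\cdots P_{a_l}\rho]$, see~\cite[Theorem 1]{LBP}. So we can write the polynomial as $T_1+\dots+T_k$, where $T_l$ is a linear combination of products of $l$ traces. Evaluating at $\rho\otimes\Pi$, with $\Pi$ a projection of rank $j$, and using (ii) gives
\begin{align}
j\,\sQ(\rho\|\sigma_n)=\sum_{l=1}^kj^l\,T_l(\rho),\qquad j=0,\dots,k.
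\end{align}
Hence $\sQ(\rho\|\sigma_n)=T_1(\rho)$, which has the form~\eqref{eq:kernel} with cyclically invariant coefficients. By (ii), the same formula holds for every direct summand of $\sigma_n$.

For $\sigma=\operatorname{diag}(a_1,\dots,a_k)$, the coefficient of $\rho_{12}\rho_{23}\cdots\rho_{k1}$ in $\sQ(\rho\|\sigma)$ is then $k\,c(a_1,\dots,a_k)$. So $c$ is unique, independent of $F$ and $n$, and continuous. The remaining claims follow from (iii) and from $\sQ$ being real.
\end{proof}

If $\rho=KK^*$ and $M_a=K^*P_aK$, then~\eqref{eq:kernel} becomes
\begin{align}
\sQ(\rho\|\sigma)=\sum_{a_1,\dots,a_k}c(a_1,\dots,a_k)\tr[M_{a_1}\cdots M_{a_k}].\label{eq:M}
\end{align}
Every finite family of positive semidefinite matrices $M_a$ of equal size arises in this way, by stacking the $M_a^{1/2}$ to form $K$. We associate with $\sQ$ the cyclically invariant $k$-linear form $\Lambda$ on $\cR$ given by
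\begin{align}
\Lambda(\phi_{a_1},\dots,\phi_{a_k})=c(a_1,\dots,a_k),
\end{align}
and abbreviate $\Lambda[f]=\Lambda(f,\dots,f)$. By~\eqref{eq:trace}, the function $c$ that belongs to $Q_k$ is
\begin{align}
c_0(a_1,\dots,a_k)=\int\phi_{a_1}\cdots\phi_{a_k}\,\d\mu_k,\qquad\d\mu_k(x)=\frac{k-1}{(1+x)^k}\,\d x.\label{eq:c0}
\end{align}

\subsection{A minimum principle for Stieltjes transforms}

Fix $\alpha>1$ and a compact interval $J\subset(0,\infty)$. For a finite signed measure $p$ on $J$ put $\phi_p=\int\phi_a\,\d p(a)$. If $p$ is a probability measure with mean $\bar a$, there is a positive measure $q$ on $J$, whose mass is the variance of $p$, such that
\begin{align}
h_p(x):=\Big(\int\frac{\d p(a)}{a+x}\Big)^{-1}-x=\bar a-\int\frac{\d q(a)}{a+x}.\label{eq:h}
\end{align}
This is the first step of the continued fraction expansion. For finitely supported $p$ it follows from partial fractions, because the zeros of $\int(a+x)^{-1}\d p(a)$ lie between its poles and its derivative is negative. In that case $q$ is finitely supported as well. The general case follows by weak approximation, and~\eqref{eq:h} shows that $q$ depends weakly continuously on $p$. Unless $p$ is a point mass, $h_p$ is strictly increasing on $[0,\infty]$.

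Using $\frac{x^2}{a+x}=x-a+\frac{a^2}{a+x}$, one checks that $\phi_ph_p=\phi_{ap}$ and $\phi_ph_p^2=\phi_{a^2p-q}$. For small real $t$ the measure
\begin{align}
p_t=\Big(1+ta-\frac{\alpha-1}2t^2a^2\Big)p+\frac{\alpha-1}2t^2q
\end{align}
is positive, and it satisfies
\begin{align}
\phi_{p_t}=\phi_p\Big(1+th_p-\frac{\alpha-1}2t^2h_p^2\Big),\qquad
\phi_{p_t}^\alpha=\phi_p^\alpha\,(1+\alpha th_p)+O(t^3).\label{eq:curve}
\end{align}
The point of this curve is that the second expression has no quadratic term. For a function $F$ of measures we write $\ddot F(p)=\frac{\d^2}{\d t^2}F(p_t)\big|_{t=0}$.

\begin{lemma}\label{lem:min}
Let $F$ be a weakly continuous real function on the nonzero positive measures on $J$ that is homogeneous of degree $\alpha$. Suppose that for every probability measure $p$, the function $F(p_t)$ is smooth near $t=0$ and $\ddot F(p)\leq0$. If $F\geq0$ on point masses, then $F\geq0$.
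\end{lemma}
\begin{proof}
Let $G(p)=(\phi_p(0)\phi_p(\infty))^{\alpha/2}$. By~\eqref{eq:curve},
\begin{align}
\ddot G(p)=-\frac{\alpha^2}4\,G(p)\,\big(h_p(\infty)-h_p(0)\big)^2,
\end{align}
which is negative unless $p$ is a point mass. For $\varepsilon>0$, let $p$ minimize $F+\varepsilon G$ among probability measures, and let $\theta$ be the minimum. Since $\phi_{p_t}(\infty)$ is the mass of $p_t$, homogeneity gives
\begin{align}
F(p_t)+\varepsilon G(p_t)-\theta\,\phi_{p_t}(\infty)^\alpha\geq0,
\end{align}
with equality at $t=0$. The second derivative at $t=0$ is therefore non-negative, and by~\eqref{eq:curve} it equals $\ddot F(p)+\varepsilon\ddot G(p)$. So $p$ is a point mass and $\theta\geq0$. Now let $\varepsilon\to0$.
\end{proof}

For integer $\alpha$ the following consequence is immediate from~\eqref{eq:Feynman}. Representations of this kind are familiar from the Markov--Krein correspondence, and we make no claim of novelty for it.

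\begin{corollary}\label{cor:power}
For $\alpha>1$ and every probability measure $p$ on $J$, there is a probability measure $\lambda$ on $J$ with $\phi_p^\alpha=\int\phi_a^\alpha\,\d\lambda(a)$.
\end{corollary}
\begin{proof}
The functions $\int\phi_a^\alpha\,\d\lambda(a)$ form a compact convex set. If $\phi_p^\alpha$ were outside it, a bounded linear functional $\ell$ would separate the two. All these functions equal $1$ at $\infty$, so we may arrange that $\ell(\phi_p^\alpha)<0\leq\ell(\phi_a^\alpha)$ for all $a\in J$. By~\eqref{eq:curve}, the function $F(p')=\ell(\phi_{p'}^\alpha)$ has $\ddot F=0$. This contradicts Lemma~\ref{lem:min}.
\end{proof}

\section{Positivity and concavity properties}\label{sec:RP}

\subsection{From data processing to reflection positivity}

For a tuple $v=(v_1,\dots,v_m)$ we write $\rev v=(v_m,\dots,v_1)$. The second half of the next proof uses creation operators on a truncated Fock space, a device from the theory of positive non-commutative polynomials, cf.~\cite{Helton,McCullough}.

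\begin{proposition}\label{prop:RP}
Let $\sQ\in\cP_k$ with $k\geq3$, and let $f\in\cR$ be a non-negative function. If $k=2m+1$, then
\begin{align}
(u,v)\mapsto\Lambda(f,u,\rev v)\label{eq:RP}
\end{align}
is a positive kernel on $\cR^m$. If $k=2m+2$, then so is $(u,v)\mapsto\Lambda(f,u,\phi_{b_0},\rev v)$ for every $b_0>0$.
\end{proposition}
\begin{proof}
Let $(M_b)_{b\in B}$ be a finite family of positive semidefinite matrices, realized as in~\eqref{eq:M} by $K_0$ and $\sigma_0$, and let $y$ be a vector in the space on which they act. For a matrix $A>0$ and a vector $\xi$, take
\begin{align}
\sigma=\sigma_0\oplus A,\qquad K=\begin{pmatrix}K_0\\ \sqrt\varepsilon\,\xi y^*\end{pmatrix},\qquad\rho=KK^*.\label{eq:probe}
\end{align}
Then~\eqref{eq:M} gives $\sQ(\rho\|\sigma)=\sQ(K_0K_0^*\|\sigma_0)+k\varepsilon\langle\xi,g(A)\xi\rangle+O(\varepsilon^2)$, where
\begin{align}
g(a)=\sum_{b_1,\dots,b_{k-1}\in B}c(a,b_1,\dots,b_{k-1})\,\langle y,M_{b_1}\cdots M_{b_{k-1}}y\rangle .
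\end{align}
Pinching onto the two blocks shows that $g\geq0$. Since $\rho$ does not depend on $A$ and $g$ is continuous, \eqref{eq:mono} shows that $g$ is operator decreasing. So $g$ has the form~\eqref{eq:Loewner}, and by linearity
\begin{align}
\sum_{b_1,\dots,b_{k-1}\in B}\Lambda(f,\phi_{b_1},\dots,\phi_{b_{k-1}})\,\langle y,M_{b_1}\cdots M_{b_{k-1}}y\rangle=\int f\,\d\nu\geq0.\label{eq:matrixpos}
\end{align}

It remains to choose the matrices. Let $z\in\CC^{B^m}$ be a unit vector. Consider $H_0\oplus\dots\oplus H_m$, where $H_m=\CC$ and, for $j<m$, the space $H_j$ has an orthonormal basis $e_{b_1\dots b_j}$ indexed by $B^j$. Let $y=e_\emptyset$. For $b\in B$ define a contraction $L_b$ that vanishes on $H_m$ and acts by
\begin{align}
L_be_{b_1\dots b_j}=e_{b_1\dots b_jb}\quad(j<m-1),\qquad L_be_{b_1\dots b_{m-1}}=z_{b_1\dots b_{m-1}b}\in H_m .
\end{align}
Let $D$ act on $H_j$ as multiplication by $t^j$, and put $M_b=D(2+L_b+L_b^*)D\geq0$. The matrix element in~\eqref{eq:matrixpos} is a sum over paths of $k-1$ steps on the levels $0,\dots,m$ that start and end at $0$. Each path carries the factor $t^{2s}$, where $s$ is the sum of its levels.

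For $k=2m+1$, the highest power of $t$ comes only from the path that goes up $m$ times and then down $m$ times. Letting $t\to\infty$ we obtain
\begin{align}
\sum\Lambda(f,\phi_{b_1},\dots,\phi_{b_m},\phi_{b'_m},\dots,\phi_{b'_1})\,\overline{z_{b_1\dots b_m}}\,z_{b'_1\dots b'_m}\geq0.
\end{align}
As $B$ and $z$ are arbitrary, the claim follows by multilinearity.

For $k=2m+2$, take $b_0\in B$ and add $Rt^{2m}$ times the projection onto $H_m$ to $M_{b_0}$. The dominant path now also has one step from $H_m$ to $H_m$. If $b$ is the middle index, this step contributes the factor $2+R\delta_{b,b_0}$. Let $t\to\infty$ and then $R\to\infty$.
\end{proof}

For the rest of this section, $k=2m+1\geq3$ is odd.

\begin{definition}
A \emph{reflection positive form} on a compact metric space $Y$ is a bounded, cyclically invariant, $k$-linear map $\Lambda:C(Y)^k\to\CC$ for which~\eqref{eq:RP} is a positive kernel on $C(Y)^m$ whenever $f\geq0$.
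\end{definition}

The name is taken from statistical mechanics. So is the next argument, which is a chessboard estimate in the sense of~\cite{FILS}.

\begin{lemma}\label{lem:extend}
For odd $k\geq3$, the form $\Lambda$ of any $\sQ\in\cP_k$ extends to a reflection positive form on $[0,\infty]$.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_k\in\cR$ have supremum norm at most one. Let $C$ be the maximum of $|\Lambda|$ over all $k$-tuples with entries in $\{1,f_1,\dots,f_k\}$, and choose a maximizing tuple with as many entries equal to $1$ as possible. Suppose it has an entry $f\neq1$, and rotate it to the form $(f,u,\rev v)$. Proposition~\ref{prop:RP} applied to $1\pm f$ gives
\begin{align}
C^2=|\Lambda(f,u,\rev v)|^2\leq\Lambda(1,u,\rev u)\,\Lambda(1,v,\rev v).
\end{align}
So both tuples on the right are maximizing. One of them has more entries equal to $1$ than the chosen tuple, a contradiction. Hence $C=\Lambda[1]=1$, and $\Lambda$ extends by continuity. Positivity is preserved because $\cR$ is dense and contains the constants.
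\end{proof}

\subsection{Concavity and its equality case}\label{sec:concavity}

Fix a reflection positive form $\Lambda$ on $Y$ and a strictly positive $S\in C(Y)$. We label the arguments by sites $j\in\mathbb Z_k$ and write
\begin{align}
\big\langle f_0(x_0)\cdots f_{k-1}(x_{k-1})\big\rangle=\Lambda(Sf_0,\dots,Sf_{k-1}),
\end{align}
extended linearly to finite sums of products. Let $\vartheta$ be the reflection $x_j\mapsto x_{-j}$. On such sums that depend only on $x_0,\dots,x_m$,
\begin{align}
(G,G')\mapsto\langle G\cdot\vartheta G'\rangle\quad\text{is a positive kernel}.\label{eq:RP2}
\end{align}
To see this, write the finitely many functions under consideration as $\sum_lg_l(x_0)U_l$, with common products $U_l$ of functions of $x_1,\dots,x_m$. The map $f\mapsto[\langle f(x_0)\,U_l\cdot\vartheta U_{l'}\rangle]_{l,l'}$ is positive, so it is integration against a measure with positive semidefinite values. Integrating the coefficients $g_l$ against this measure gives~\eqref{eq:RP2}.

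For $h\in C(Y)$ put
\begin{align}
V_j(h)=\big\langle(h(x_j)-h(x_0))^2\big\rangle .
\end{align}
Cyclic invariance gives $V_j=V_{-j}$. Expanding the products, we find
\begin{align}
V_j+V_l-V_{j+l}&=2\big\langle(h(x_j)-h(x_0))(h(x_{-l})-h(x_0))\big\rangle,\label{eq:W}\\
\frac{\d^2}{\d t^2}\Lambda\Big[S\Big(1+th-\frac{k-1}2t^2h^2\Big)\Big]\Big|_{t=0}&=-\sum_{0\leq i<j<k}V_{j-i}(h).\label{eq:second}
\end{align}
The functional $\langle\cdot\rangle$ need not be positive on positive functions, so the sign of $V_j$ is not evident.

\begin{lemma}\label{lem:V}
We have $V_j(h)\geq0$ for all $j$ and $h$.
\end{lemma}
\begin{proof}
By~\eqref{eq:RP2} and~\eqref{eq:W}, $2V_j-V_{2j}\geq0$ for $1\leq j\leq m$, and hence for all $j\in\mathbb Z_k$. Since $k$ is odd, $2^n\equiv1\pmod k$ for some $n\geq1$. Therefore
\begin{align}
(2^n-1)V_j=\sum_{i=0}^{n-1}2^{n-1-i}\big(2V_{2^ij}-V_{2^{i+1}j}\big)\geq0,
\end{align}
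as claimed.
\end{proof}

This gives abstract counterparts of Epstein's concavity theorem~\cite{Epstein} and of~\eqref{eq:ALT}.

\begin{corollary}\label{cor:ALT}
The map $u\mapsto\Lambda[u^{1/k}]$ is concave on strictly positive functions. For every $T\geq0$,
\begin{align}
\Lambda[T]\leq\Lambda(T^k,1,\dots,1).
\end{align}
\end{corollary}
\begin{proof}
The second derivative at $u$ in the direction $kuh$ is given by~\eqref{eq:second} with $S=u^{1/k}$, and it is non-positive by Lemma~\ref{lem:V}. For $T>0$ the inequality says that the concave function lies below its tangent at $u=1$. The case $T\geq0$ follows by continuity.
\end{proof}

We also need to know when the $V_j$ vanish.

\begin{lemma}\label{lem:rigid}
Suppose that $V_j(h)=0$ for all $j$ and one injective $h\in C(Y)$. Then there is a bounded linear functional $\ell$ with $\Lambda(f_1,\dots,f_k)=\ell(f_1\cdots f_k)$.
\end{lemma}
\begin{proof}
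Since $S>0$, it suffices to prove
\begin{align}
\Big\langle\prod_jf_j(x_j)\Big\rangle=\Big\langle\prod_jf_j(x_0)\Big\rangle.\label{eq:diag}
\end{align}
Call a site $j$ \emph{occupied} if $f_j\neq1$. Call $G(x_0,\dots,x_m)$ \emph{null} if $\langle G\cdot\vartheta G\rangle=0$. By~\eqref{eq:RP2} and the Cauchy--Schwarz inequality, a null $G$ satisfies $\langle G\cdot\vartheta G'\rangle=\langle G'\cdot\vartheta G\rangle=0$ for all $G'(x_0,\dots,x_m)$.

We first treat two occupied sites, which we may take to be $0$ and $d$ with $1\leq d\leq m$. By~\eqref{eq:W}, $h(x_j)-h(x_0)$ is null for $1\leq j\leq m$. Use this once with $j=m$, noting that $-m=m+1$ in $\mathbb Z_k$, and once with $j=m+1-d$, followed by a rotation by $d$. This gives, for all $f$ and $g$,
\begin{align}
\langle f(x_0)g(x_d)h(x_0)\rangle=\langle f(x_0)g(x_d)h(x_{m+1})\rangle=\langle f(x_0)g(x_d)h(x_d)\rangle .
\end{align}
Iterating, $\langle f(x_0)g(x_d)\rangle=\langle f(x_0)g(x_0)\rangle$ whenever $g$ is a polynomial in $h$. These polynomials are dense because $h$ is injective.

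Now assume~\eqref{eq:diag} for at most $n$ occupied sites, where $n\geq2$, and suppose that $n+1$ sites are occupied. Any three of them cut the cycle into three arcs, of which at most one is longer than $m$. So after a rotation, $0$ is occupied and both $\{1,\dots,m\}$ and $\{-m,\dots,-1\}$ contain occupied sites. One of these halves contains $l$ of them, with $1\leq l\leq n/2$. Suppose it is the first half; the other case is the same after applying $\vartheta$. Put
\begin{align}
G=\prod_{j=1}^mf_j(x_j)-\prod_{j=1}^mf_j(x_0).
\end{align}
Each of the four terms of $G\cdot\vartheta G$ has at most $2l\leq n$ occupied sites, so $G$ is null by the induction hypothesis. We may therefore move $f_1,\dots,f_m$ to the site $0$ without changing the left side of~\eqref{eq:diag}. At most $n$ occupied sites remain, which completes the induction.
\end{proof}

\section{Inequalities for polynomial \Renyi divergences}\label{sec:main}

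\subsection{Odd orders}

We can now prove the main result. Reflection positivity is used twice: on the spectrum of the sandwiched operator for the upper bound, and on $[0,\infty]$ for the lower bound.

\begin{theorem}\label{thm:odd}
Let $k\geq3$ be odd and $\sQ\in\cP_k$.
\begin{enumerate}
\item[(i)] For all pairs, $\sQ(\rho\|\sigma)\leq\widetilde Q_k(\rho\|\sigma)$.
\item[(ii)] For all pairs in which $\rho$ is a pure state, $\sQ(\rho\|\sigma)\geq Q_k(\rho\|\sigma)$.
\item[(iii)] If equality holds in (ii) for one pair with $\rho\sigma\neq\sigma\rho$, then $\sQ=Q_k$ on all pairs.
\end{enumerate}
In particular, no other member of $\cP_k$ lies below $Q_k$.
\end{theorem}
\begin{proof}
(i) Let $\beta=1-\frac1k$ and $\tau=\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2}$. Put $\hat c(a_1,\dots,a_k)=(a_1\cdots a_k)^\beta c(a_1,\dots,a_k)$, so that $\hat c(a,\dots,a)=1$. On functions on the spectrum of $\tau$, define the cyclically invariant form
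\begin{align}
\Lambda'(f_1,\dots,f_k)=\sum_{a_1,\dots,a_k}\hat c(a_1,\dots,a_k)\tr[f_1(\tau)P_{a_1}\cdots f_k(\tau)P_{a_k}].
\end{align}
For $f\geq0$, $u=(u_1,\dots,u_m)$ and $\mathbf a=(a_1,\dots,a_m)$, set
\begin{align}
Z_b(u,\mathbf a)=f(\tau)^{1/2}P_{a_1}u_1(\tau)\cdots P_{a_m}u_m(\tau)P_b .
\end{align}
Then
\begin{align}
\Lambda'(f,u,\rev v)=\sum_b\sum_{\mathbf a,\mathbf a'}\hat c(b,a'_m,\dots,a'_1,a_1,\dots,a_m)\tr\big[Z_b(u,\mathbf a)Z_b(v,\mathbf a')^*\big].
\end{align}
For fixed $b$, the first factor is a positive kernel in $(\mathbf a,\mathbf a')$, by Proposition~\ref{prop:RP} applied to the function $\phi_b$. The second factor is a Gram kernel. By the Schur product theorem, $\Lambda'$ is reflection positive. Corollary~\ref{cor:ALT} with $T(x)=x$ now gives
\begin{align}
\sQ(\rho\|\sigma)=\Lambda'[T]\leq\Lambda'(T^k,1,\dots,1)=\sum_a\tr[\tau^kP_a]=\widetilde Q_k(\rho\|\sigma).
\end{align}

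(ii) Let $p=\sum_a\tr[\rho P_a]\,\delta_a$, and let $J\subset(0,\infty)$ be a compact interval containing the spectrum of $\sigma$. Since $\rho$ is pure, $\sQ(\rho\|\sigma)-Q_k(\rho\|\sigma)$ equals
\begin{align}
F(p):=\int(c-c_0)\,\d p^{\otimes k}.\label{eq:F}
\end{align}
As a function of positive measures on $J$, $F$ is weakly continuous and homogeneous of degree $k$, and it vanishes on point masses. By Lemma~\ref{lem:extend} and~\eqref{eq:c0}, we have $F(p)=\Lambda[\phi_p]-\int\phi_p^k\,\d\mu_k$. Take $\alpha=k$ in~\eqref{eq:curve} and $S=\phi_p$ in~\eqref{eq:second}. The integral does not contribute to the second derivative, so for every probability measure $p$ on $J$,
\begin{align}
\ddot F(p)=-\sum_{0\leq i<j<k}V_{j-i}(h_p).\label{eq:Fdd}
\end{align}
This is non-positive by Lemma~\ref{lem:V}, and Lemma~\ref{lem:min} gives $F\geq0$.

(iii) By assumption, $F(p)=0$ for some $p$ that is not a point mass. Since $F(p_t)\geq0$, we have $\ddot F(p)\geq0$, so all $V_j(h_p)$ vanish. As $h_p$ is injective, Lemma~\ref{lem:rigid} gives $c(a_1,\dots,a_k)=\ell(\phi_{a_1}\cdots\phi_{a_k})$. In particular $\ell(\phi_a^k)=a^{1-k}$ for all $a>0$. Then~\eqref{eq:Feynman} shows that
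\begin{align}
c(a_1,\dots,a_k)=\mathbb E\,(\omega_1a_1+\dots+\omega_ka_k)^{1-k}.
\end{align}
The same computation applies to~\eqref{eq:c0}. Hence $c=c_0$ and $\sQ=Q_k$.
\end{proof}

The regularization of $Q_k$ is known to be the sandwiched divergence~\cite{HT}. At odd orders this turns out to be a property of the whole class.

\begin{corollary}
For odd $k\geq3$, every $\sQ\in\cP_k$ and all states $\rho$ and $\sigma>0$,
\begin{align}
\lim_{n\to\infty}\frac1n\log\sQ(\rho^{\otimes n}\|\sigma^{\otimes n})=\log\widetilde Q_k(\rho\|\sigma).
\end{align}
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:odd}(i), since $\widetilde Q_k$ is multiplicative. For the lower bound, pinch $\rho^{\otimes n}$ with respect to $\sigma^{\otimes n}$. This does not increase $\sQ$, and the resulting classical quantities have the stated limit~\cite[Proposition 4.12]{Tomamichel}.
\end{proof}

We expect that purity is not needed in the lower bound, but we have not been able to remove it.

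\begin{conjecture}\label{conj}
For odd $k\geq3$, every $\sQ\in\cP_k$ satisfies $\sQ\geq Q_k$ on all pairs.
\end{conjecture}

Theorem~\ref{thm:sufficient} below confirms this for the divergences~\eqref{eq:Qw} with operator decreasing $w$. Further evidence comes from the cubic case, where we can also restrict the possible local metrics.

\begin{corollary}
Let $\sQ\in\cP_3$. If $\sigma$ has at most two distinct eigenvalues, as is the case for qubits, then $\sQ(\rho\|\sigma)\geq Q_3(\rho\|\sigma)$ for all $\rho$. For arbitrary $\sigma$ and Hermitian $X$, the coefficient of $t^2$ in $\sQ(\sigma+tX\|\sigma)$ is $3\sum_{a,b}\chi(a,b)\tr[P_aXP_bX]$, where
\begin{align}
\frac{\log a-\log b}{a-b}\leq\chi(a,b)\leq\frac{a^{1/3}+b^{1/3}}{2(ab)^{2/3}}.
\end{align}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:odd} to pure states with $p=(1-\varepsilon)\delta_a+\varepsilon\delta_b$ and let $\varepsilon\to0$. This gives
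\begin{align}
c_0(a,a,b)\leq c(a,a,b)\leq(a^2b)^{-2/3}.\label{eq:aab}
\end{align}
If $\sigma$ has spectrum $\{a,b\}$, then by~\eqref{eq:M},
\begin{align}
\sQ-Q_3=3(c-c_0)(a,a,b)\tr M_a^2M_b+3(c-c_0)(b,b,a)\tr M_b^2M_a\geq0.
\end{align}
Expanding~\eqref{eq:kernel} gives $\chi(a,b)=\frac12\big(a\,c(a,a,b)+b\,c(b,b,a)\big)$, and the bounds on $\chi$ follow from~\eqref{eq:aab} and~\eqref{eq:c0}.
\end{proof}

Thus the Kubo--Mori metric is the smallest one that a member of $\cP_3$ can induce. The Bures and Wigner--Yanase metrics do not occur.

\subsection{Even orders}

On an even cycle, the two bounds behave differently.

\begin{proposition}
Let $k=2n$.
\begin{enumerate}
\item[(i)] For every $n\geq1$, some $\sQ\in\cP_k$ exceeds $\widetilde Q_k$ on every non-commuting pair with pure $\rho$.
\item[(ii)] For $n\geq3$, every $\sQ\in\cP_k$ satisfies $\sQ(\rho\|\sigma)\geq Q_k(\rho\|\sigma)$ for pure $\rho$.
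\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\sQ(\rho\|\sigma)=\widetilde Q_n(\rho\sigma^{-1}\rho\|\sigma)$. Every channel satisfies $\Phi(\rho)\Phi(\sigma)^{-1}\Phi(\rho)\leq\Phi(\rho\sigma^{-1}\rho)$, see~\cite{LR}. Moreover, $\widetilde Q_n$ is increasing in its first argument and satisfies data processing~\cite{Tomamichel}. Hence $\sQ\in\cP_k$. For a non-commuting pair with pure $\rho$, the Cauchy--Schwarz inequality is strict and gives
\begin{align}
\sQ(\rho\|\sigma)=\big(\tr[\rho\sigma^{-1}]\,\tr[\rho\sigma^{-1+2/k}]\big)^{k/2}>\big(\tr[\rho\sigma^{-1+1/k}]\big)^k=\widetilde Q_k(\rho\|\sigma).
\end{align}

(ii) Define $F$ by~\eqref{eq:F}. By Lemma~\ref{lem:min} we must show that $\ddot F(p)\leq0$. This quantity is weakly continuous in $p$, so we may assume that $p$ has finite support. With $S=\phi_p$ and $h=h_p$, the functions $S$, $Sh$ and $Sh^2$ then belong to $\cR$. So the numbers $V_j=V_j(h)$ are defined without extending $\Lambda$, and \eqref{eq:W} and~\eqref{eq:Fdd} hold. By the symmetries in Lemma~\ref{lem:kernel}, the $V_j$ are real and $V_j=V_{-j}$.

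The function $S$ is a positive combination of the $\phi_b$, so Proposition~\ref{prop:RP} applies with $S$ at the site $n$. A positive matrix-valued linear map on $\cR$ extends to a positive map on $C([0,\infty])$. The argument for~\eqref{eq:RP2} therefore shows that
\begin{align}
[V_j+V_l-V_{j+l}]_{j,l=1}^{n-1}\geq0.
\end{align}
Testing on $e_1-e_{n-1}$ and using $V_{2n-2}=V_2$ gives $V_n\geq V_2$. As $2\leq n-1$, the smallest of $V_1,\dots,V_{k-1}$ is thus attained at some $j\leq n-1$. For this $j$ we have $V_j\leq V_{2j}\leq2V_j$, where the second inequality is a diagonal entry of the matrix. Hence $V_j\geq0$, and $\ddot F(p)\leq0$.
\end{proof}

For $k=2$, statement (ii) is false because the Bures form is smaller than $Q_2$. For $k=4$ our argument does not control $V_2$, and this case is open.

\section{Further trace representations}\label{sec:w}

We now allow real $\alpha>1$ and put $\beta=1-\frac1\alpha$. Call a continuous function $w:(0,\infty)\to(0,\infty)$ \emph{admissible} if
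\begin{align}
w(x)\leq Cx^{-\beta}\min\{x,x^{-1}\}^{\delta}\qquad\text{for some }C,\delta>0.\label{eq:admissible}
\end{align}
Then the integrals in~\eqref{eq:Qw} converge. The quantity $Q^w_\alpha$ is additive under direct sums and equals $\tr\rho^\alpha\sigma^{1-\alpha}$ on commuting pairs. For $w(x)=(1+x)^{-1}$, the substitution $s=1/t$ recovers~\eqref{eq:trace}.

\subsection{Operator decreasing functions}

The upper bound in the next theorem uses the argument of~\cite[Proposition 3.10]{BHT}.

\begin{theorem}\label{thm:sufficient}
Let $\alpha>1$ and let $w$ be admissible and operator decreasing. Then $Q_\alpha^w$ satisfies data processing, and for all pairs
\begin{align}
Q_\alpha(\rho\|\sigma)\leq Q^w_\alpha(\rho\|\sigma)\leq\widetilde Q_\alpha(\rho\|\sigma).
\end{align}
\end{theorem}
\begin{proof}
By~\eqref{eq:admissible}, the measure that represents $w$ in~\eqref{eq:Loewner} has no mass at $0$ or $\infty$. So $w(x)=\int_{(0,\infty)}(x+u)^{-1}\d\nu'(u)$ for a positive measure $\nu'$. By truncating $\nu'$ and rounding $u$ upwards, $w$ is a pointwise limit from below of finite sums. By dominated convergence we may assume that $w(x)=\sum_j\nu_j/(x+u_j)$ with $\nu_j,u_j>0$.

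Let $\Xi=\operatorname{diag}(1/u_j)$ and let $\xi$ be the vector with entries $\sqrt{\nu_j/u_j}$. Then
\begin{align}
(I\otimes\xi^*)(\sigma\otimes\Xi+s)^{-1}(I\otimes\xi)=s^{-1}w(\sigma/s),
\end{align}
and~\eqref{eq:trace} gives
\begin{align}
(\alpha-1)N\,Q^w_\alpha(\rho\|\sigma)=Q_\alpha(\rho\otimes\xi\xi^*\|\sigma\otimes\Xi).
\end{align}
Data processing for $Q_\alpha^w$ under $\Phi$ thus follows from data processing for $Q_\alpha$ under $\Phi\otimes\mathrm{id}$.

For the upper bound let $\tau=\sigma^{-\beta/2}\rho\,\sigma^{-\beta/2}$. By~\eqref{eq:ALT}, $\tr(\rho\,w(t\sigma))^\alpha\leq\tr[\tau^\alpha\sigma^{\alpha-1}w(t\sigma)^\alpha]$. The right side integrates against $t^{\alpha-2}\d t$ to $N\tr\tau^\alpha$.

For the lower bound, Corollary~\ref{cor:power} provides a positive measure $\lambda$, with compact support in $(0,\infty)$, such that $w(x)^\alpha=\int(x+u)^{-\alpha}\d\lambda(u)$. Put $A=w(t\sigma)^{1/2}\rho\,w(t\sigma)^{1/2}$ and $B_u=(t\sigma+u)^{-1}w(t\sigma)^{-1}$, so that $\int B_u^\alpha\,\d\lambda(u)=I$. By~\eqref{eq:ALT},
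\begin{align}
\int\tr\big(\rho(t\sigma+u)^{-1}\big)^\alpha\d\lambda(u)=\int\tr(AB_u)^\alpha\,\d\lambda(u)\leq\tr A^\alpha=\tr\big(\rho\,w(t\sigma)\big)^\alpha .
\end{align}
Integrate against $t^{\alpha-2}\d t$, and substitute $s=u/t$ on the left. With~\eqref{eq:trace} this gives
\begin{align}
Q_\alpha(\rho\|\sigma)\int\frac{\d\lambda(u)}{(\alpha-1)u}\leq N\,Q^w_\alpha(\rho\|\sigma).
\end{align}
For $\rho=\sigma=1$ every step is an equality, so the integral on the left equals $N$.
\end{proof}

In particular, for integer $\alpha=k$ all these divergences belong to $\cP_k$.

\subsection{The converse for $\alpha>2$}

\begin{theorem}\label{thm:necessary}
Let $\alpha>2$ and let $w$ be admissible. If $Q^w_\alpha$ satisfies data processing, then $w$ is operator decreasing.
\end{theorem}
\begin{proof}
The function $\kappa(s)=e^{\beta s}w(e^s)$ is positive and continuous, and it decays exponentially as $s\to\pm\infty$. In the notation of~\eqref{eq:M},
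\begin{align}
Q^w_\alpha(\rho\|\sigma)=\frac1N\int_{\mathbb R}\tr M(s)^\alpha\,\d s,\qquad M(s)=\sum_aa^{-\beta}\kappa(s+\log a)M_a .
\end{align}
Every finite combination of translates of $\kappa$ with positive semidefinite coefficients occurs as such an $M$. Call a bounded or integrable function $U\geq0$ on $\mathbb R$ \emph{good} if the continuous function
\begin{align}
g_U(a)=a^{-\beta}\int\kappa(s+\log a)\,U(s)\,\d s
\end{align}
is operator decreasing. Since $\kappa$ is integrable and bounded, goodness passes to bounded pointwise limits and to limits in $L^1$.

Data processing and additivity under direct sums give~\eqref{eq:mono} for $Q^w_\alpha$. For the pair~\eqref{eq:probe}, the derivative of $Q_\alpha^w$ at $\varepsilon=0$ is $\frac\alpha N\langle\xi,g_U(A)\xi\rangle$ with $U(s)=\langle y,M(s)^{\alpha-1}y\rangle$. Hence all functions $U$ of this form are good.

Let $\kappa_j$ be finitely many translates of $\kappa$. Let $f=\sum_jf_j\kappa_j$ and $v=\sum_jv_j\kappa_j$ with $f_j\in\mathbb R$ and $v_j>0$. Choose
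\begin{align}
M(s)=\sum_j\kappa_j(s)\begin{pmatrix}v_j&\eta f_j\\ \eta f_j&\eta^2f_j^2/v_j\end{pmatrix},\qquad y=\begin{pmatrix}0\\1\end{pmatrix}.
\end{align}
As $\eta\to0$, uniformly in $s$, the matrix $M/v$ has eigenvalues $1+O(\eta^2)$ and $O(\eta^2)$. The unit eigenvector of the larger one has second component $\eta f/v+O(\eta^3)$. Therefore
\begin{align}
\eta^{-2}\langle y,M^{\alpha-1}y\rangle=v^{\alpha-1}\big((f/v)^2+O(\eta^2)+O(\eta^{2\alpha-4})\big).
\end{align}
Because $\alpha>2$, the error terms vanish in the limit, and $v^{\alpha-3}f^2$ is good.

Fix $f$, let $v_0$ be the sum of the translates that occur in it, and take $v=\epsilon v_0+\sum_{|l|\leq L}\kappa(\cdot+l)$. Let first $L\to\infty$ and then $\epsilon\to0$. In the first limit, $v^{\alpha-3}f^2$ stays bounded because $v$ and $f/v$ do. In the second it stays bounded because $\Sigma=\sum_{l\in\mathbb Z}\kappa(\cdot+l)$ is continuous, periodic and positive. So $\Sigma^{\alpha-3}f^2$ is good for every $f$ in the span of the translates of $\kappa$.

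The Fourier transform of $\kappa$ is analytic and not identically zero, so it is nonzero almost everywhere. By Wiener's theorem~\cite{Wiener}, the translates of $\kappa$ then span a dense subspace of $L^2(\mathbb R)$. It follows that every non-negative integrable $U$ is good. Letting $U$ run through an approximate identity, we conclude that $a^{-\beta}\kappa(\log a)=w(a)$ is operator decreasing.
\end{proof}

The theorem fails at $\alpha=2$. There, the admissible function $w(x)=e^{-x}$ gives the Bures form $\sum_{a,b}\frac2{a+b}\tr[P_a\rho P_b\rho]$, which satisfies data processing although $w$ is not operator decreasing. We make no claim about the converse for $1<\alpha<2$.

We end with a one-parameter family that joins the two divergences in~\eqref{eq:defs}.

\begin{corollary}
Let $\alpha>1$ and $w_r(x)=(1+x)^{-r}$ with $r>\beta$. Then $Q^{w_r}_\alpha$ satisfies data processing if $r\leq1$, and for $\alpha>2$ only in this case. Moreover, for all pairs,
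\begin{align}
Q_\alpha^{w_1}(\rho\|\sigma)=Q_\alpha(\rho\|\sigma),\qquad\lim_{r\downarrow\beta}Q^{w_r}_\alpha(\rho\|\sigma)=\widetilde Q_\alpha(\rho\|\sigma).
\end{align}
\end{corollary}
\begin{proof}
The function $w_r$ is admissible, and it is operator decreasing exactly when $r\leq1$. So only the limit needs proof. The quantity $Q_\alpha^{w_r}(\rho\|\sigma)$ is the average of
\begin{align}
\tr\big(\rho\,(1+t)^r(1+t\sigma)^{-r}\big)^\alpha
\end{align}
with respect to the probability density proportional to $(1+t)^{-r\alpha}t^{\alpha-2}$. This integrand extends continuously to $(r,t)\in[\beta,1]\times[0,\infty]$, with value $\widetilde Q_\alpha(\rho\|\sigma)$ at $(\beta,\infty)$. As $r\downarrow\beta$, the normalizing constant diverges and the probability measures converge to the point mass at $t=\infty$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Araki} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 167 (1990).
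\bibitem{BHT} S.~Beigi, C.~Hirche and M.~Tomamichel. Some properties and applications of the new quantum $f$-divergences. arXiv:2501.03799.
\bibitem{Epstein} H.~Epstein. Remarks on two theorems of E.~Lieb. \emph{Commun. Math. Phys.} 31, 317 (1973).
\bibitem{Frenkel} P.~E.~Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum} 7, 1102 (2023).
\bibitem{FILS} J.~Fr\"ohlich, R.~Israel, E.~H.~Lieb and B.~Simon. Phase transitions and reflection positivity I. \emph{Commun. Math. Phys.} 62, 1 (1978).
\bibitem{FLO} K.~Furuya, N.~Lashkari and S.~Ouseph. Monotonic multi-state quantum $f$-divergences. arXiv:2103.09893.
\bibitem{Gour} G.~Gour. A single physical principle determines quantum relative entropy. arXiv:2607.01712.
\bibitem{Helton} J.~W.~Helton. ``Positive'' noncommutative polynomials are sums of squares. \emph{Ann. of Math.} 156, 675 (2002).
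\bibitem{HMT} F.~Hiai, M.~Mosonyi and M.~Tomamichel. Hockey stick $f$-divergences. arXiv:2607.08760.
\bibitem{HT} C.~Hirche and M.~Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. arXiv:2306.12343.
\bibitem{LBP} L.~Le Bruyn and C.~Procesi. Semisimple representations of quivers. \emph{Trans. Amer. Math. Soc.} 317, 585 (1990).
\bibitem{LR} E.~H.~Lieb and M.~B.~Ruskai. Some operator inequalities of the Schwarz type. \emph{Adv. Math.} 12, 269 (1974).
\bibitem{LT} E.~H.~Lieb and W.~E.~Thirring. Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}, Princeton University Press (1976).
\bibitem{LHC} P.-C.~Liu, C.~Hirche and H.-C.~Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065.
\bibitem{McCullough} S.~McCullough. Factorization of operator-valued polynomials in several non-commuting variables. \emph{Linear Algebra Appl.} 326, 193 (2001).
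\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr and M.~Tomamichel. On quantum R\'enyi entropies: a new generalization and some properties. \emph{J. Math. Phys.} 54, 122203 (2013).
\bibitem{Petz} D.~Petz. Monotone metrics on matrix spaces. \emph{Linear Algebra Appl.} 244, 81 (1996).
\bibitem{Roy} P.~Roy. Characterization of additive quantum R\'enyi divergences. arXiv:2612.50025.
\bibitem{SSV} R.~L.~Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions}, 2nd edition. De Gruyter (2012).
\bibitem{Tomamichel} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer (2016).
\bibitem{Wiener} N.~Wiener. Tauberian theorems. \emph{Ann. of Math.} 33, 1 (1932).
\bibitem{WWY} M.~M.~Wilde, A.~Winter and D.~Yang. Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. \emph{Commun. Math. Phys.} 331, 593 (2014).
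\end{thebibliography}

\end{document}
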